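# Sharp Limits on Recovering Creases via Weighted ℓ1-analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

A crease makes the Laplacian of a shape sparse, and weighted $\ell_1$-analysis exploits this to separate creases from noise. We determine how much can be gained from better weights or a better operator, for height fields sampled at $n$ vertices under Gaussian noise of fixed variance.

For the cotangent Laplacian of a quasi-uniform periodic planar mesh, the optimal mean squared error on every fixed nonconstant polyhedral surface has order exactly $n^{-3/4}$. Unit weights attain this order. No weights chosen independently of the noise improve it, even if they use the true surface and the sparsity parameter is chosen in hindsight. We then allow any local operator with one row per vertex of a square grid. For a two-parameter family of surfaces with one straight crease, the best exponent over all such operators is $9/10$. We prove a lower bound of order $n^{-9/10}/\log n$, and for every $\varepsilon>0$ we construct operators of bounded stencil size with error $O(n^{-9/10+\varepsilon})$.

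**Keywords:** Denoising, sharp feature, $\ell_1$-analysis, graph trend filtering, lower bound

## 1 Introduction

Scanned objects often consist of smooth pieces that meet along creases. Wang et al. [2012] proposed to recover such features by the program

$$\min_g\ \|g-y\|_2^2\quad\text{subject to}\quad\sum_i w_i|(Lg)_i|\le\tau. \tag{1}$$

Here $y$ is the scalar residual between a noisy mesh and a smooth base mesh, and $L$ is a mesh Laplacian. Vertices with $(Lg)_i\neq0$ are marked as features. Their ideal weights are the reciprocals of the magnitudes of the true Laplacian coefficients. Their theorems concern smooth surfaces, and they evaluate (1) experimentally.

Two questions follow. How much can weights improve the recovery of a crease? How much can be gained by replacing the dictionary $L^+$ with the inverse of another local operator? For a polygonal curve with well separated corners, $\ell_1$-analysis attains error $1/n$ up to logarithms [Guntuboyina et al. 2020]. A polyhedral surface also has finitely many parameters, so one might expect the same. We show that neither change achieves this.

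**Contributions.** All results concern height fields with independent standard Gaussian noise.

- **The exact rate for the Laplacian.** Consider the cotangent Laplacian of a quasi-uniform mesh of the flat torus. One straight crease forces error of order at least $n^{-3/4}$, for any weights independent of the noise and simultaneously for all $\tau$ (Theorem 1). Unit weights attain this order on every polyhedral surface (Theorem 2). Neither bound has a logarithmic factor.
- **The exact exponent for local dictionaries.** On a square grid, any operator with one row per vertex and a bounded stencil, fixed before the crease is known, has worst-case error of order at least $n^{-9/10}/\log n$ (Theorem 3). For the single-crease family used in this bound, we construct operators that come arbitrarily close to the exponent (Theorem 4).

## 2 Related Work

### 2.1 Sparse models of sharp features

Program (1) builds on $\ell_1$-analysis with coherent dictionaries [Candès et al. 2011] and on reweighting [Candès et al. 2008]. He and Schaefer [2013] use an $\ell_0$ penalty on an edge-based operator. Stein et al. [2018] use an $L^1$ Hessian energy for piecewise planar reconstruction. These two papers do not give statistical rates.

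The dictionary in Theorem 4 is indexed by line segments, an idea from wedgelets and beamlets [Donoho 1999; Donoho and Huo 2002]. What we add is its risk analysis and its realization by a local square operator.

### 2.2 Risk bounds for ℓ1-analysis

With unit weights, (1) is first-order graph trend filtering [Wang et al. 2016]. On a planar grid its error is $n^{-2/3}$, up to logarithms, over signals whose Laplacian has bounded $\ell_1$ norm. This is minimax for that class [Sadhanala et al. 2017; 2021]. It is also the best earlier guarantee we know for polyhedral surfaces, and Theorem 2 improves it polynomially.

The closest result concerns total variation denoising of images that are constant on axis-parallel rectangles. Chatterjee and Goswami [2021] obtain $n^{-3/4}$ up to logarithms, with a matching lower bound in the limit of vanishing noise; see also Zhang [2026]. Our setting has a second-order operator, arbitrary crease directions and irregular meshes, and our lower bound covers all weights. Our upper bounds share two ideas with this literature: recursive partitioning [Chatterjee and Goswami 2021] and interpolating dual vectors [Ortelli and van de Geer 2020].

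Zhang et al. [2017] construct a regression design on which coordinate-separable penalties are slow. In Theorem 3, by contrast, the signals are fixed and the method chooses the design. That proof uses the degrees-of-freedom formula of Tibshirani and Taylor [2012]. Bellec [2025] studies a related link between error and support size for random designs.

## 3 Overview

This section explains the two exponents informally. Complete proofs follow the references.

**Changing the weights.** A stretch of crease of length $r$ moves about $nr^2$ nearby vertices by about $r$. This is comparable to the noise when $r=n^{-1/4}$. Whatever the weights, the estimator can sharpen the crease on some such stretches and flatten it on others without changing the penalty. It therefore follows the noise in about $n^{1/4}$ directions.

**Changing the operator.** Let $n=N^2$. On an $H\times H$ block without marked vertices, a local square operator leaves only $O(H)$ degrees of freedom. Representing all lines through the block to within $m$ pixels takes about $(H/m)^2$, so $m\gtrsim\sqrt H$. The resulting squared error $Hm^3/N^2$ has order one when $H=N^{4/5}$. A crease crosses about $n^{1/10}$ such blocks and pays in each, either with a mark or with approximation error.

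## 4 Weighted Laplacian Analysis

### 4.1 The model

**Problem formulation.** Let $\mathbb T=\mathbb R^2/\mathbb Z^2$ be triangulated with vertices $x_1,\dots,x_n$, and put $h=n^{-1/2}$. The mesh is quasi-uniform: for a fixed $\kappa$, every triangle has diameter at most $\kappa h$ and inradius at least $h/\kappa$. We observe

$$y_i=f(x_i)+z_i,\qquad z_i\ \text{independent } N(0,1). \tag{2}$$

Any other fixed variance reduces to this case by scaling. We identify a function with its vector of vertex values. On vectors, $|\cdot|$, $|\cdot|_1$ and $\langle\cdot,\cdot\rangle$ denote the Euclidean norm, the $\ell_1$ norm and the inner product. The error of an estimate is
$$\operatorname{MSE}(\hat f)=|\hat f-f|^2/n.$$

**Choice of Laplacian.** Let $\varphi_i$ be the piecewise linear hat functions. We use the cotangent Laplacian $L_{ij}=\int\nabla\varphi_i\cdot\nabla\varphi_j$. On a square grid cut into right triangles, it equals the graph Laplacian of the grid.

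**The estimator.** For $w\in[0,\infty]^n$, put $J(g)=\sum_iw_i|(Lg)_i|$, with $\infty\cdot0=0$. The solution $\hat f_{w,\tau}$ of (1) is the projection of $y$ onto the closed convex set $K_\tau=\{J\le\tau\}$.

### 4.2 Asymptotic properties

**Theorem 1.** *Fix $\kappa$, $a\ne0$, $r_0\in(0,1/4)$ and $F>0$. There is $c>0$ such that the following holds for all large $n$. Suppose that $\sup|f|\le F$ and that, on a disc of radius $r_0$ about some point $x_0$,*
$$f(x)=a\,|e\cdot(x-x_0)|+A(x),$$
*where $e$ is a unit vector and $A$ is $C^2$ with $\sup|D^2A|\le cn^{1/4}$. Then, for every deterministic $w\in[0,\infty]^n$,*
$$\Pr\Big(\inf_{\tau\ge0}\operatorname{MSE}(\hat f_{w,\tau})\le cn^{-3/4}\Big)\le\exp(-cn^{1/4}).$$

The weights may depend on $f$, so the ideal weights of Wang et al. [2012, Eq. (15)] are covered. By conditioning, they may also depend on independent data. By a union bound, they may even be selected after seeing $y$ from a fixed list of $\exp(cn^{1/4}/2)$ candidates, with failure probability $\exp(-cn^{1/4}/2)$.

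The term $A$ allows a smooth base surface to have been subtracted. Penalized versions of (1) are included, since their solutions lie on the same path.

Call $f$ *polyhedral* if it is continuous and affine on each triangle of some fixed triangulation of $\mathbb T$, unrelated to the mesh. Let $\tau^*$ be the sum, over the edges of that triangulation, of the length times the absolute jump in normal derivative.

**Theorem 2.** *Let $f$ be polyhedral. Let $\hat f$ be either $\hat f_{\mathbf 1,\tau^*}$ or the minimizer of $\frac12|y-g|^2+n^{3/8}|Lg|_1$. For all large $n$,*
$$\mathbb E\operatorname{MSE}(\hat f)\le Cn^{-3/4},$$
*where $C$ depends only on $f$ and $\kappa$. For the penalized estimator, the expected number of nonzero entries of $L\hat f$ is at most $Cn^{1/4}$.*

Every nonconstant polyhedral $f$ satisfies the hypothesis of Theorem 1. For each such surface, unit weights are therefore optimal up to a constant factor. The penalized estimator attains this accuracy while marking a vanishing fraction of the roughly $n^{1/2}$ vertices along the creases.

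## 5 Analysis with Arbitrary Local Operators

### 5.1 The model

**Local operators.** Now let the vertices be the pixels $x=(x_1,x_2)\in\{1,\dots,N\}^2$, with $n=N^2$ and observations (2). An $n\times n$ matrix $\Omega$ is *$R$-local* if $\Omega_{xx'}=0$ whenever the periodic $\ell_\infty$ distance from $x$ to $x'$ exceeds the positive integer $R$. Its entries are otherwise arbitrary. They may vary with the pixel and with $n$, and they absorb all weights and tuning constants. Define
$$\hat f_\Omega=\arg\min_g\ \tfrac12|y-g|^2+|\Omega g|_1. \tag{3}$$

**Roofs.** Let $\mathcal F$ be the family
$$f(x)=N^{-1}(x_1-t-\alpha x_2)_+,\qquad t\in[N/3,N/2],\quad\alpha\in[0,1/6].$$
Each member consists of two planes meeting along one crease.

### 5.2 The optimal exponent

**Theorem 3.** *For every $R$ there is $c>0$ such that, for all large $N$ and every deterministic $R$-local $\Omega$,*
$$\sup_{f\in\mathcal F}\mathbb E\operatorname{MSE}(\hat f_\Omega)\ge c\,n^{-9/10}/\log n.$$

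**Theorem 4.** *For every $\varepsilon>0$ there are $R$ and $C$ such that, for all large $N$, some invertible $R$-local $\Omega$ satisfies*
$$\sup_{f\in\mathcal F}\mathbb E\operatorname{MSE}(\hat f_\Omega)\le Cn^{-9/10+\varepsilon}.$$

Theorem 1 applies to every roof, and it permits zero weights on the boundary rows. Thus a local operator that does not know the crease can be polynomially better than the Laplacian with weights that do.

## 6 Conclusion and Future Work

For polyhedral height fields, weights chosen independently of the noise cannot improve the exponent $3/4$ of Laplacian $\ell_1$-analysis. For roofs, other local square operators can raise the exponent arbitrarily close to $9/10$, and no further.

**Limitations.** We analyze program (1), not the whole iterative procedure of Wang et al. [2012]. That procedure computes its weights and edits rows of $L$ using the same noisy data, and our lower bounds do not cover unrestricted adaptation of this kind. The operator of Theorem 4 is built for $\mathcal F$ and is badly conditioned. It establishes sharpness and is not proposed as a practical method.

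**Future work.** It remains open whether $9/10$ is attainable on all polyhedral surfaces. Operators with several rows per vertex, such as discrete Hessians, also fall outside Theorem 3.

---

# Supplementary Material

Throughout, $n$ is large. Positive constants $c,C$ may change from line to line and depend only on the fixed parameters of the theorem being proved. In Sections 1 and 2 we put $r=n^{-1/4}$, so that $h=r^2$.

## 1 Proof of Theorem 1

Let $V$ be the space of continuous piecewise linear functions on the mesh, and let $I$ be interpolation into $V$. For $u\in H^1(\mathbb T)$, the Ritz projection $\mathsf Ru\in V$ has the same mean as $u$ and satisfies $\int\nabla(\mathsf Ru-u)\cdot\nabla g=0$ for all $g\in V$. We write $\|\cdot\|$ for the $L^2$ norm. A subscript $Q$ restricts a norm to the set $Q$.

**Proposition 1.1.**

1. *For $g\in V$ we have $\|g\|\asymp h|g|$, also on each triangle. The matrix $L$ is symmetric, its kernel is the constants, and each row has boundedly many nonzero entries, all bounded.*
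2. *$|(Lu)_i|\le Ch^2\sup|D^2u|$, the supremum being over the disc of radius $\kappa h$ about $x_i$.*
3. *$\|\mathsf Ru-u\|\le Ch\|\nabla u\|$. For $u\in H^2(\mathbb T)$,*
$$h^{-1}\|\mathsf Ru-u\|+\|\nabla(\mathsf Ru-u)\|+|\mathsf Ru-u|\le Ch\|\Delta u\|.$$

*Proof.* Part 1 follows by scaling. Part 2 follows from Taylor's formula, since $(Lu)_i=0$ when $u$ is affine on the triangles at $x_i$. Part 3 consists of the standard Céa and Aubin–Nitsche estimates [Brenner and Scott 2008, Chs. 4–5], with $\|D^2u\|=\|\Delta u\|$ on $\mathbb T$. For its last term, use $|\mathsf Ru-u|\le Ch^{-1}\|\mathsf Ru-Iu\|$ and $\|u-Iu\|\le Ch^2\|D^2u\|$. ∎

### 1.1 Perturbations that preserve the penalty

Choose $M\asymp1/r$ disjoint discs $Q$ of radius $8r$, centred on the crease and contained in the given disc. Fix a smooth $\chi:\mathbb R^2\to[0,1]$, supported in the unit disc and equal to one on the disc of radius $1/2$. In each $Q$, let $x_{Q1},\dots,x_{Q5}$ be the points of the crease at offsets $0,\pm3r,\pm6r$ from the centre. Put $\chi_{Qj}(x)=\chi((x-x_{Qj})/r)$.

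By Proposition 1.1,
$$|L\chi_{Qj}|+|L(\chi_{Qj}^2)|\le C(h/r)^2(r/h)=Cr. \tag{4}$$
The vectors $L\chi_{Qj}$ are nonzero and have disjoint supports. Let $E$ be their span, of dimension $5M$, and let $P_E$ be the orthogonal projection onto it.

**Lemma 1.2.** *There is a constant $\eta>0$ with the following property. If $J(u)<\infty$ and $|u-f|^2\le\eta^2M/2$, there are vectors $\psi_Q$, indexed by at least $M/2$ of the discs, such that:*

1. *the vectors $P_E\psi_Q$ are orthogonal and have norm at least $c$;*
2. *every $\psi=\sum_Qt_Q\psi_Q$ with all $|t_Q|\le1$ satisfies $J(u+\psi)=J(u)$ and $|\psi|\le C\sqrt M$.*

*The constants do not depend on $w$.*

*Proof.* Write $k(x)=a|e\cdot(x-x_0)|$. Integration by parts gives
$$\int\nabla(\chi_{Qj}^2)\cdot\nabla k=-2a\int_{\rm crease}\chi_{Qj}^2,$$
which has magnitude at least $2|a|r$. Replacing both functions by their interpolants changes the left side by $O(h)$. Indeed, the gradient error of $\chi_{Qj}^2$ is $O(h/r^2)$ on an area $O(r^2)$, and $Ik\ne k$ only on an area $O(rh)$ within $Q$.

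Also $|\langle\chi_{Qj}^2,LA\rangle|\le Cr^2\sup|D^2A|$. If the constant in the hypothesis on $A$ is small, we obtain $|\langle\chi_{Qj}^2,Lf\rangle|\ge|a|r$.

Keep the discs with $|u-f|_Q\le\eta$, of which there are at least $M/2$. Put $\nu=Lu$. For small $\eta$, (4) shows that on these discs
$$|\langle\chi_{Qj}^2,\nu\rangle|\ge|a|r/2. \tag{5}$$

For each kept disc choose $\phi_Q=\sum_{j=1}^5b_j\chi_{Qj}$, with $\max_j|b_j|=1$, such that
$$\sum_i\phi_Q(x_i)w_i|\nu_i|=0,\qquad\langle\phi_Q\nu,p\rangle=0\quad\text{for all affine }p\text{ on }Q. \tag{6}$$
Products of vectors are taken vertex by vertex. The choice is possible because (6) imposes four homogeneous linear conditions on five unknowns.

Set $\psi_Q=L^+(\phi_Q\nu)$. Since $\phi_Q\nu$ has sum zero, $L\psi_Q=\phi_Q\nu$. Hence $\langle\psi_Q,L\chi_{Q'j}\rangle$ vanishes for $Q'\ne Q$ and equals $b_j\langle\chi_{Qj}^2,\nu\rangle$ for $Q'=Q$. Together with (4) and (5), this proves part 1.

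Next, $L(u+\psi)=(1+\sum_Qt_Q\phi_Q)\nu$, and the multiplier is nonnegative. The first condition in (6) therefore gives $J(u+\psi)=J(u)$.

We bound $|\psi|$ by duality. Define $\psi^*\in V$ by $\int\psi^*g=\langle\psi,g\rangle$ for $g\in V$. It has mean zero, so we can solve $-\Delta U=\psi^*$. Then $L\mathsf RU=\psi$ and $\|\Delta U\|\le C|\psi|/h$.

Poincaré's inequality provides affine functions $p_Q$ with
$$r^{-2}\|U-p_Q\|_Q+r^{-1}\|\nabla(U-p_Q)\|_Q\le C\|D^2U\|_Q.$$
Put $W_Q=\mathsf RU-p_Q$ and $B_Q=h\big(r^{-2}\|W_Q\|_Q+r^{-1}\|\nabla W_Q\|_Q\big)$. Proposition 1.1(3) gives $\sum_QB_Q^2\le C|\psi|^2$. The identity
$$(L(\phi W))_i=\phi_i(LW)_i+W_i(L\phi)_i+\sum_jL_{ij}(\phi_j-\phi_i)(W_j-W_i)$$
gives $|L(\phi_QW_Q)|\le|\psi|_Q+CB_Q$.

Let $A_Q$ be the affine Taylor polynomial of $A$ at the centre of $Q$. On $Q$ we have $|f-A_Q|\le Cr$ pointwise, so $|u-A_Q|_Q\le\eta+Cr\cdot r/h\le C$. Using the second condition in (6), and then the fact that $L$ annihilates $A_Q$ on the support of $\phi_Q$, we get
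$$|\psi|^2=\langle L\psi,\mathsf RU\rangle=\sum_Qt_Q\langle\phi_Q\nu,W_Q\rangle=\sum_Qt_Q\langle u-A_Q,L(\phi_QW_Q)\rangle\le C\sqrt M\,|\psi|.\qquad∎$$

### 1.2 A fixed sparsity parameter

Write $\Pi_\tau$ for the projection onto $K_\tau$.

**Lemma 1.3.** *There is a constant $\delta>0$ such that, for every $w$ and $\tau$,*
$$\Pr\big(|\Pi_\tau y-f|\le\delta\sqrt M\big)\le\sqrt2\,e^{-M/2}.$$

*Proof.* Take $\delta\le\eta/2$, and let $\mathcal A$ be the set of data vectors in the event. Obtain $y'$ from $y$ by independently resampling its component in $E$. The two vectors are conditionally independent and identically distributed given their common component in $E^\perp$. Jensen's inequality gives $\Pr(y\in\mathcal A)^2\le\Pr(y,y'\in\mathcal A)$.

Suppose that both lie in $\mathcal A$. Put $u=\Pi_\tau y'$, $v=\Pi_\tau y$ and $\zeta=y-y'\in E$. Apply Lemma 1.2 to $u$. Since $u\pm\psi\in K_\tau$, we have $\langle y'-u,\psi\rangle=0$. The variational inequalities for the two projections now give
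$$\langle y-v,u+\psi-v\rangle\le0\le\langle y'-u,u+\psi-v\rangle.$$
Subtracting yields $\langle\zeta+u-v,\psi+u-v\rangle\le0$. Hence
$$\langle\zeta,\psi\rangle\le|u-v|\,(|\zeta|+|\psi|).$$

Except with probability $e^{-M}$ we have $|\zeta|\le10\sqrt M$, because $|\zeta|^2/2$ is chi-squared with $5M$ degrees of freedom. In that case, choosing the signs $t_Q$ gives
$$\sum_Q|\langle\zeta,\psi_Q\rangle|\le C\delta M. \tag{7}$$

Condition only on $y'\in\mathcal A$, which fixes the $\psi_Q$. By Lemma 1.2(1), the variables $X_Q=\langle\zeta,\psi_Q\rangle$ are independent Gaussians with variances bounded below. Their densities are bounded, so $\mathbb Ee^{-|X_Q|/\delta}\le C\delta$. For small $\delta$, Markov's inequality bounds the probability of (7) by $e^{CM}(C\delta)^{M/2}\le e^{-M}$. Thus $\Pr(y,y'\in\mathcal A)\le2e^{-M}$. ∎

### 1.3 All sparsity parameters

Let $K_\infty$ be the subspace $\{J<\infty\}$, and put $d_\tau(y)=\operatorname{dist}(y,K_\tau)^2$. This function of $\tau$ is nonincreasing and convex. It is continuous at $0$ and $\infty$ because $K_0=\bigcap_{\tau>0}K_\tau$ and $K_\infty=\bigcup_\tau K_\tau$.

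Since $d_\tau\le|y|^2$, its expectation is continuous on $[0,\infty]$ and at most $Cn$. Choose $0=\tau_0<\dots<\tau_k=\infty$, with $k\le Cn$, so that each $D_j=d_{\tau_j}-d_{\tau_{j+1}}$ has expectation at most one.

For $\tau\in[\tau_j,\tau_{j+1}]$, nestedness of the convex sets gives
$$|\Pi_\tau y-\Pi_{\tau_j}y|^2\le d_{\tau_j}(y)-d_\tau(y)\le D_j(y).$$
Moreover $\nabla D_j=2(\Pi_{\tau_{j+1}}y-\Pi_{\tau_j}y)$, so $|\nabla D_j|\le2\sqrt{D_j}$. Thus $\sqrt{D_j}$ is 1-Lipschitz with mean at most one. Gaussian concentration gives $\Pr(\sqrt{D_j}>\delta\sqrt M/2)\le e^{-cM}$.

Combine this with Lemma 1.3 at $\tau_0,\dots,\tau_{k-1}$. Outside an event of probability $Cne^{-cM}$, every $\tau$ satisfies $|\Pi_\tau y-f|\ge\delta\sqrt M/2$. Since $M\asymp n^{1/4}$, Theorem 1 follows. ∎

## 2 Proof of Theorem 2

We use the following result here and in Section 3.

**Proposition 2.1** [Tibshirani and Taylor 2012, Theorem 3]. *For any matrix $\Omega$, let $\hat S$ be the support of $\Omega\hat f_\Omega$, and put $V_S=\{g:\operatorname{supp}(\Omega g)\subseteq S\}$. Under (2), $\mathbb E\langle z,\hat f_\Omega\rangle=\mathbb E\dim V_{\hat S}$.*

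For square $\Omega$ we have $\dim V_S\ge\#S$.

### 2.1 Decomposing the noise

**Lemma 2.2.** *Let $s:\mathbb T\to[r,1]$ be 1-Lipschitz. There is a random $\Xi\ge0$ with $\mathbb E\Xi^2\le C\int s^{-2}$ such that, almost surely, every $g\in V$ satisfies*
$$\langle z,g\rangle\le\Xi|g|+\frac1{2h}\sum_is(x_i)|(Lg)_i|.$$

*Proof.* Define $Z\in V$ by $\int Zg=h\langle z,g\rangle$ for $g\in V$. By Proposition 1.1(1), $\operatorname{Var}\int Zk\le C\|k\|^2$ for all $k\in L^2$. We first construct a decomposition
$$Z=\xi-\Delta v,\qquad v\in H^2(\mathbb T),\quad|v(x)|\le s(x)/4,\quad\mathbb E\|\xi\|^2\le C\int s^{-2}. \tag{8}$$

*One square.* Let $G$ be $-(2\pi)^{-1}\log|x|$ times a smooth cutoff that is supported in the unit disc and equals one near zero. Then $-\Delta G=\delta_0-k_0$, with $k_0$ smooth and supported in that disc. The Fourier transform of $G$ decays quadratically, so $\|G(\cdot+x)-G\|^2\le C|x|$.

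For a square $Q$ of side $\ell\le1/10$, set
$$v_Q=G(\cdot/\ell)*(Z1_Q),\qquad\xi_Q=\ell^{-2}k_0(\cdot/\ell)*(Z1_Q).$$
Both are supported in the concentric square $3Q$, and $Z1_Q=\xi_Q-\Delta v_Q$. The variance bound gives
$$\mathbb E\xi_Q(x)^2\le C\ell^{-2},\qquad\mathbb E(v_Q(x)-v_Q(x'))^2\le C\ell|x-x'|.$$
The first estimate and Gaussianity give $\mathbb E\|\xi_Q\|^4\le C$. Apply Dudley's entropy bound and Gaussian concentration to $\ell^{-1}v_Q(\ell\,\cdot)$, which vanishes on the boundary of a square of side three. The second estimate then gives
$$\Pr(\sup|v_Q|>t\ell)\le Ce^{-ct^2}. \tag{9}$$

*Many squares.* Partition $\mathbb T$ into the maximal dyadic squares $Q$ whose side satisfies $\ell_Q\le\frac1{10}\inf_Qs$. Maximality and the Lipschitz bound give $s\asymp\ell_Q$ on $3Q$. Consequently the squares $3Q$ have bounded overlap, and there are at most $C\int s^{-2}$ of them.

Fix a small $c_0>0$. Let $j_Q$ be the least $j\ge0$ such that all $4^j$ dyadic subsquares $Q'$ of $Q$ with side $2^{-j}\ell_Q$ satisfy $\sup|v_{Q'}|\le c_0\ell_Q$. By (9),
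$$\Pr(j_Q>j)\le C4^j\exp(-cc_0^24^j).$$

Let $v$ and $\xi$ be the sums of $v_{Q'}$ and $\xi_{Q'}$ over all selected subsquares. Their supports have bounded overlap, so a small enough $c_0$ ensures $|v|\le s/4$. Bounded overlap and Cauchy–Schwarz also give
$$\mathbb E\|\xi\|^2\le C\sum_Q\sum_{j\ge0}4^j\Pr(j_Q=j)^{1/2}\le C\int s^{-2}.$$
This proves (8).

*Back to the mesh.* For $k\in L^2$, solve $-\Delta U=k-\int k$, and let $\mathcal Ek$ be the vector of vertex values of $\mathsf RU-U$. The map $\mathcal E$ is linear, and $|\mathcal Ek|\le Ch\|k\|$ by Proposition 1.1(3). In particular, each entry of $\mathcal EZ$ is a centred Gaussian with standard deviation at most $Ch$.

Let $e'$ keep the entries of $\mathcal EZ$ that exceed $r/4$ in magnitude, and set the others to zero. Since $r/h=n^{1/4}$, we have $\mathbb E|e'|^2\le Ch^2$. At the vertices,
$$\mathsf Rv=v+\mathcal EZ-\mathcal E\xi=v'+e'-\mathcal E\xi,\qquad\text{where }|v'_i|\le s(x_i)/2.$$
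Finally, $h\langle z,g\rangle=\int\xi g+\langle\mathsf Rv,Lg\rangle$ and $|Lg|\le C|g|$. The lemma follows with $\Xi=C(\|\xi\|+|e'|/h)$. ∎

### 2.2 Convergence rate

Put $\rho=\sqrt r$ and $\lambda=\rho/h=n^{3/8}$. Let $d(x)$ be the distance to the edges of the triangulation defining $f$, and take $s=\min(r+d,\rho)$. The set $\{d\le t\}$ has area at most $Ct$, so $\int s^{-2}\le C/r$.

**The basic inequality.** The measure $\mu=-\Delta f$ has constant density $\mu_e$ on each edge $e$, and its total variation is $\tau^*$. Put $f_0=\mathsf Rf$. Then $(Lf_0)_i=\int\varphi_i\,d\mu$, so
$$|Lf_0|_1\le\tau^*,\qquad\sum_is(x_i)|(Lf_0)_i|\le Cr.$$
Since $f$ is Lipschitz, Proposition 1.1 also gives $|f_0-f|\le Ch^{-1}\|f_0-If\|\le C$.

Write $g=\hat f-f_0$, $\nu=L\hat f$ and $T=h^{-1}\sum_is(x_i)|\nu_i|$. Both estimators satisfy
$$\langle y-\hat f,f_0-\hat f\rangle\le\lambda(\tau^*-|\nu|_1).$$
For the penalized estimator this follows from the subgradient inequality. For the constrained one, the left side is nonpositive and the right side is nonnegative. Therefore
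$$|g|^2\le\langle z,g\rangle+C|g|+\lambda(\tau^*-|\nu|_1). \tag{10}$$
Lemma 2.2 gives
$$\langle z,g\rangle\le\Xi|g|+T/2+C/r,\qquad\mathbb E\Xi^2\le C/r. \tag{11}$$

**A dual vector.** Let $\beta$ be the tent function $(\rho-2r-|t|)_+$ convolved with a standard mollifier supported in $[-r,r]$. Then $0\le\beta(t)\le(\rho-r-|t|)_+$ and $\beta(0)\ge\rho-3r$.

Near an edge $e$, use coordinates $u$ along it and $t$ across it. Let $\theta_e(u)\in[0,1]$ be supported on the edge, vanish within $K\rho$ of its endpoints, and equal one beyond distance $2K\rho$ from them. Choose it with first and second derivatives $O(\rho^{-1})$ and $O(\rho^{-2})$. Define
$$q=\sum_e\operatorname{sign}(\mu_e)\,\theta_e(u)\,\beta(t).$$
For a large constant $K$, the summands have disjoint supports, each meeting only its own edge. Hence $|q|\le\rho-s$ pointwise, and
$$\langle q,Lf_0\rangle=\int Iq\,d\mu\ge\rho\tau^*-C(r+\rho^2+h)\ge\rho\tau^*-Cr.$$

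The Hessian of $q$ is $O(1/r)$ on finitely many strips of width $2r$. Outside these strips it is $O(1/\rho)$, and it vanishes except within $C\rho$ of the endpoints of the edges. Proposition 1.1(2) gives
$$|Lq|^2\le Ch^2\big(r\cdot r^{-2}+\rho^2\cdot\rho^{-2}\big)\le Ch^2/r.$$

Now $\langle q,Lf_0\rangle=\langle q,\nu\rangle-\langle Lq,g\rangle\le\rho|\nu|_1-hT+|Lq||g|$. Dividing by $h$ yields
$$\lambda(\tau^*-|\nu|_1)\le C/r+Cr^{-1/2}|g|-T. \tag{12}$$

**Conclusion.** Combining (10), (11) and (12) gives
$$|g|^2+T/2\le(\Xi+Cr^{-1/2})|g|+C/r.$$
Thus $\mathbb E|g|^2+\mathbb ET\le C/r=Cn^{1/4}$, which proves the error bound. By (11), we also have $\mathbb E\langle z,\hat f\rangle=\mathbb E\langle z,g\rangle\le Cn^{1/4}$. Proposition 2.1 with $\Omega=\lambda L$ bounds the expected support size. ∎

## 3 Proof of Theorem 3

### 3.1 The cost of marking vertices

**Lemma 3.1.** *For every square $\Omega$, every $f$ and every $n\ge3$,*
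$$\mathbb E\,\#\hat S\le1+8\log n\cdot\mathbb E|\hat f_\Omega-f|^2.$$

*Proof.* Let $D_S=\dim V_S\ge\#S$ and $\bar D=\mathbb ED_{\hat S}$. Let $P_S$ project onto $V_S+\mathbb Rf$. For fixed $S$ we have $\mathbb E\exp(|P_Sz|^2/4)\le2^{(D_S+1)/2}$. Hence
$$\mathbb E\sum_S\exp\big(|P_Sz|^2/4-2(D_S+1)\log n\big)\le\sum_Sn^{-\#S-1}\le e/n\le1.$$
Keeping only the term $S=\hat S$ and applying Jensen's inequality gives $\mathbb E|P_{\hat S}z|^2\le8(\bar D+1)\log n$. By Proposition 2.1 and Cauchy–Schwarz,
$$\bar D^2=\big(\mathbb E\langle P_{\hat S}z,\hat f_\Omega-f\rangle\big)^2\le8(\bar D+1)\log n\cdot\mathbb E|\hat f_\Omega-f|^2.$$
Now use $\bar D^2/(\bar D+1)\ge\bar D-1$. ∎

### 3.2 Creases do not lie near a small subspace

Put $\psi(u)=(u+3)_+-3(u+2)_++3(u+1)_+-u_+$. This function is continuous, piecewise linear and supported in $[-3,0]$, and its integral is zero. Its Fourier transform therefore satisfies $|\hat\psi(\omega)|\le C\min(|\omega|,|\omega|^{-2})$. The next lemma is a discrete form of the Fourier slice argument for the Radon transform.

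**Lemma 3.2.** *For $m\ge1$ and every finitely supported unit vector $v$ on $\mathbb Z^2$,*
$$\int_0^1\!\!\int_{\mathbb R}\Big(\sum_xv(x)\,\psi\Big(\frac{x_1-t-\alpha x_2}m\Big)\Big)^2dt\,d\alpha\le Cm^3.$$

*Proof.* Let $\hat v$ be the Fourier series of $v$, which is 1-periodic in both variables. By Plancherel's theorem in $t$, the left side equals
$$\int_{\mathbb R}m^2|\hat\psi(m\omega)|^2\int_0^1|\hat v(\omega,-\alpha\omega)|^2\,d\alpha\,d\omega.$$
The inner integral is at most $(1+1/|\omega|)p(\omega)$, where $p(\omega)=\int_0^1|\hat v(\omega,\omega')|^2d\omega'$. The function $p$ is 1-periodic with integral one over a period. The remaining factor $m^2|\hat\psi(m\omega)|^2(1+1/|\omega|)$ is at most $Cm^3$ for $|\omega|\le1$ and at most $C\omega^{-4}$ otherwise. ∎

### 3.3 Completion of the proof

Draw $t$ and $\alpha$ independently and uniformly from their ranges, so that their joint density is $36/N$. We bound the risk averaged over this draw.

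We may assume that $\Omega$ is invertible. Indeed, adding an arbitrarily small multiple of the identity achieves this and preserves locality. The averaged risk is continuous in $\Omega$, by strong convexity in (3), the bound $|\hat f_\Omega|\le|y|$ and dominated convergence.

Tile the grid by $H\times H$ blocks with $H=\lceil N^{4/5}\rceil$, discarding incomplete blocks. For a block $Q$, consider the rows of $\Omega$ indexed by its $(H-2R)^2$ inner pixels. They are supported in $Q$ and linearly independent. Their common kernel $V_Q\subset\mathbb R^Q$ thus has dimension at most $4RH$. If $\hat S\cap Q=\emptyset$, then $\hat f_\Omega|_Q\in V_Q$.

Let $m=\lfloor c_1\sqrt H\rfloor$, with $c_1>0$ to be chosen. Let $\mathsf D$ be the third forward difference in $x_1$ with step $m$, evaluated at the pixels whose stencil stays in $Q$. Its norm is at most 8, and
$$F_Q(x):=\mathsf D(f|_Q)(x)=\frac mN\,\psi\Big(\frac{x_1-t-\alpha x_2}m\Big).$$
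Let $P_Q$ project onto $\mathsf DV_Q$. Applying Lemma 3.2 to an orthonormal basis of this space gives
$$\mathbb E|P_QF_Q|^2\le CRHm^5/N^3. \tag{13}$$

Call $Q$ *central* if the crease meets its bottom row at a distance between $H/4$ and $H/2$ from its left side. Each row of blocks contains a central block with probability at least $1/5$. In a central block the crease stays at distance at least $H/5$ from both vertical sides, so $|F_Q|^2\ge cHm^3/N^2$, with an absolute constant $c$.

By (13) and Markov's inequality,
$$\Pr\big(Q\text{ is central and }|P_QF_Q|^2\ge|F_Q|^2/2\big)\le CRm^2/N.$$
The sum over a row of blocks is at most $CRm^2/H$. Choose $c_1$ so that this is at most $1/10$. Then, with probability at least $1/10$, each given row contains a block with
$$\operatorname{dist}(f|_Q,V_Q)^2\ge|F_Q|^2/128\ge cH^{5/2}/N^2\ge c.$$

The expected number of such blocks is at least $cN^{1/5}$. Each of them either meets $\hat S$ or contributes at least $c$ to $|\hat f_\Omega-f|^2$. With Lemma 3.1, this gives
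$$cN^{1/5}\le\mathbb E\,\#\hat S+C\,\mathbb E|\hat f_\Omega-f|^2\le1+C\log n\cdot\mathbb E|\hat f_\Omega-f|^2.$$
Dividing by $n=N^2$ proves Theorem 3. ∎

## 4 Proof of Theorem 4

Fix $0<\delta<\min(1/10,\,2\varepsilon/3)$, and put
$$H=N^{4/5},\qquad m=N^{2/5+\delta},\qquad B=\lceil1/\delta\rceil+2,\qquad\Lambda=\sqrt{HN},\qquad\lambda=\Lambda\log N.$$

### 4.1 A dictionary of short creases

Group consecutive rows into *runs* of between $B$ and $2B$ rows. Group consecutive runs into *strips* of between $H$ and $3H$ rows. Write $\bar x_2$ for the lowest row of the run containing $x_2$.

For each integer $k$ with $0\le k\le H/m$, consider the family of parallel lines
$$x_1=o_k+im+(km/H)x_2,\qquad i\in\mathbb Z.$$
Choose the offsets $o_k$ independently and uniformly in $[0,m]$. A given family passes within horizontal distance one of a given pixel with probability $2/m$. At least $B$ families do so with probability at most $(4H/m^2)^B=o(N^{-2})$. We can therefore fix offsets for which every pixel is within horizontal distance one of fewer than $B$ lines.

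In each strip, keep the lines $x_1=\ell_j(x_2)$ that stay in $[N/4,3N/4]$ throughout the strip. There are $O(N)$ of them. Each defines an atom
$$a_j(x)=N^{-1}(x_1-\ell_j(\bar x_2))_+$$
on the strip, extended by zero. Let $\tilde f=\sum_j\hat c_ja_j$, where the sum runs over the atoms of all strips and $\hat c$ minimizes
$$\tfrac12\Big|y-\sum_jc_ja_j\Big|^2+\lambda|c|_1. \tag{14}$$
The fit $\tilde f$ is unique.

**Lemma 4.1.** *Uniformly over $f\in\mathcal F$, $\mathbb E|\tilde f-f|^2\le CN^{1/5+3\delta}$.*

*Proof.* Problem (14) separates over at most $N^{1/5}$ strips. Fix one strip, with $H'$ rows, and restrict all vectors to it. It suffices to bound the expected squared error there by $CN^{3\delta}$.

*Approximation.* Let $\ell_0$ be the true crease, and define $a_0$ by the same formula as the atoms. Then $|a_0-f|\le C$. Put
$$d_j=\max|(\ell_j-\ell_0)(\bar x_2)|,\qquad\epsilon_j=\big((d_j+1)/N\big)^{3/2},$$
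where the maximum is over the strip. Define $r_j$ by
$$a_j=a_0-N^{-1}(\ell_j-\ell_0)(\bar x_2)\,1\{x_1>\ell_0(\bar x_2)\}+r_j. \tag{15}$$
The remainder $r_j$ is supported between the two lines and bounded by $d_j/N$. Hence $|r_j|\le C\Lambda\epsilon_j$. The vectors $a_j-r_j$ all lie in one subspace of dimension at most three. Let $P$ be the projection onto it.

Take the two available slopes adjacent to the true slope. For each, take the two lines adjacent to the true crease on the bottom row of the strip. Then $\ell_0=\sum_jc_j^0\ell_j$ is a convex combination of four kept lines, each with $d_j\le4m$. For these lines $\Lambda\epsilon_j\le CN^{3\delta/2}$. The linear terms in (15) cancel in $f^0=\sum_jc_j^0a_j$, so
$$|f^0-f|\le CN^{3\delta/2}.$$

*A dual vector.* Fix a smooth $\theta$, compactly supported in $(0,1)$ and equal to one on $[1/5,4/5]$. Put
$$\beta(u)=N^{-3/2}(u^2+1)^{3/4},\qquad q(x)=\theta(x_1/N)\big[1-\beta(x_1-\ell_0(\bar x_2))\big].$$
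Let $\xi=(N/H')\,\partial_1^2q$, where $\partial_1^2$ is the centred second difference in $x_1$. Since
$$|\partial_1^2q(x)|\le CN^{-3/2}\big(|x_1-\ell_0(\bar x_2)|+1\big)^{-1/2},$$
we have $|\xi|\le C\sqrt{\log N}/\Lambda$.

The second difference of $(x_1-b)_+$ is $(1-|x_1-b|)_+$. Summation by parts therefore gives $\langle\xi,a_j\rangle=1-\gamma_j$, where
$$\gamma_j=\frac1{H'}\sum_x\beta(x_1-\ell_0(\bar x_2))\,\big(1-|x_1-\ell_j(\bar x_2)|\big)_+\in(0,1].$$
As $\ell_j-\ell_0$ is affine, its magnitude at $\bar x_2$ is at least $d_j/2$ on at least a fifth of the rows. It follows that $\gamma_j\asymp\epsilon_j$.

*The error.* Since $|r_j|\le C\Lambda\gamma_j$, the event
$$|\langle z-Pz,r_j\rangle|\le\lambda\gamma_j\quad\text{for all }j$$
fails with probability at most $CNe^{-c\log^2N}$. The failure contributes $o(1)$ to the risk, because $|\tilde f|\le|y|$. On the event, $g=\tilde f-f^0$ satisfies
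$$\langle z,g\rangle\le|Pz||g|+\lambda\sum_j(|\hat c_j|+c_j^0)\gamma_j.$$
From $|\hat c_j|\ge\hat c_j(1-\gamma_j)+|\hat c_j|\gamma_j$ we also get
$$|c^0|_1-|\hat c|_1\le-\langle\xi,g\rangle+\sum_j(c_j^0-|\hat c_j|)\gamma_j.$$

Optimality in (14) gives $|g|^2\le\langle z+f-f^0,g\rangle+\lambda(|c^0|_1-|\hat c|_1)$. Substituting the last two bounds yields
$$|g|^2\le\big(|Pz|+|f-f^0|+\lambda|\xi|\big)|g|+2\lambda\sum_jc_j^0\gamma_j.$$
The expected squared error in the strip is thus at most
$$C\big(1+N^{3\delta}+\log^3N+N^{3\delta/2}\log N\big)\le CN^{3\delta}.\qquad∎$$

### 4.2 Realization by a local square operator

The atoms are not local. To obtain a local operator, we pass each coefficient along its own line, storing it in small height differences between neighbouring pixels.

**Lemma 4.2.** *For each large $N$ there are invertible $6B$-local matrices $\Omega_\eta$, $0<\eta\le1$, such that $\hat f_{\Omega_\eta}(y)\to\tilde f(y)$ for every $y$ as $\eta\to0$.*

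*Proof.* A *site* is the set of pixels in one column of one run. Assign one variable to each pixel as follows.

- The lowest pixel of each site holds a *height variable* $u$.
- For each atom $j$ and each run of its strip, a *line variable* occupies another pixel of the site in column $\lfloor\ell_j(\bar x_2)\rfloor$. By the choice of offsets, a site receives at most $B-1$ such variables, so they fit.
- Every remaining pixel holds an *idle variable*.

Define a square matrix $\mathsf A$ with one row for each variable.

- For a line variable in the lowest run of its strip, the row returns that variable. Call these the *source rows*.
- For any other line variable, the row returns its difference from the variable of the same atom in the run below.
- For an idle variable, the row returns that variable.
- For the height variable in column $x_1$ of a run, the row returns
$$u(x_1)-2u(x_1-1)+u(x_1-2)-N^{-1}\sum_jc_j\big(1-|x_1-1-\ell_j(\bar x_2)|\big)_+.$$
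Here the $c_j$ are the line variables of that run, and $u=0$ in columns $x_1\le0$.

Order the line variables from bottom to top, followed by the idle variables and then the heights from left to right. In this order $\mathsf A$ is triangular with unit diagonal, so it is invertible. It is $4B$-local because all slopes are at most one. If the source rows return the values $c_j$ and all other rows return zero, the height variables equal $\sum_jc_ja_j$.

Let $\mathsf T_\eta$ map the variables to pixel values, site by site. The lowest pixel receives $u$, and every other pixel receives $u$ plus $\eta$ times its own variable. For $\eta>0$ this map is invertible, and its inverse also acts within sites. Let $\mathsf W_\eta$ be diagonal, with entry $\lambda$ on source rows and $1/\eta$ on the others. Then
$$\Omega_\eta=\mathsf W_\eta\mathsf A\mathsf T_\eta^{-1}$$
is invertible and $6B$-local.

In the coordinates $p=\mathsf A\mathsf T_\eta^{-1}g$, problem (3) reads
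$$\min_p\ \tfrac12|y-\mathsf T_\eta\mathsf A^{-1}p|^2+|\mathsf W_\eta p|_1.$$
Comparison with $p=0$ shows that the minimizers stay bounded as $\eta\to0$ and that their non-source coordinates tend to zero. For $p$ supported on the sources, $\mathsf T_0\mathsf A^{-1}p=\sum_jp_ja_j$. Comparison with each such $p$ shows that every limit point of the minimizers solves (14). Since the fit in (14) is unique, the fits converge to $\tilde f$. ∎

### 4.3 Completion of the proof

The maps $y\mapsto\hat f_{\Omega_\eta}(y)$ are proximal maps fixing zero. They are therefore 1-Lipschitz and bounded by $|y|$. The convergence in Lemma 4.2 is thus uniform on bounded sets, and the risks converge uniformly over the bounded family $\mathcal F$. For sufficiently small $\eta$, depending only on $N$ and $\delta$, Lemma 4.1 gives
$$\sup_{f\in\mathcal F}\mathbb E\operatorname{MSE}(\hat f_{\Omega_\eta})\le CN^{-9/5+3\delta}\le Cn^{-9/10+\varepsilon}.$$
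This proves Theorem 4 with $R=6B$. ∎
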